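# Parameter-uniform convergence radius and Kantorovich constant of a multi-step Newton method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-step Newton method; frozen derivative; local convergence; semilocal convergence; Kantorovich condition

**Abstract.** We study, in Banach spaces, the $m$-step frozen-derivative Newton method with parameter $\theta$ of Ahmad, Tohidi and Carrasco. Assuming a modulus of continuity for the first derivative and a domain large enough for the auxiliary points, we prove local and semilocal convergence for every $\theta\ne0$ and $m\ge2$. If the normalized derivative is $L$-Lipschitz, the largest convergence radius valid simultaneously for all $\theta$ and $m$ is $0.4042\ldots/L$. If the derivative is normalized at the starting point instead, and the first Newton correction has norm at most $\eta$, the method converges for every $\theta\neq0$ provided that $L\eta\le\frac12-m^{-2\ln^*m+C}$. Here $\ln^*$ is the iterated logarithm and $C$ is an absolute constant. For every real $\theta<0$ and $m\ge3$, this condition is sharp up to the value of $C$.

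## 1. Introduction and review

When a discretized differential or integral equation is solved by Newton's method, much of the work goes into forming and factoring the derivative. Multi-step methods reuse one factorization several times. We ask how close to a solution such a method has to start.

Let $B_1,B_2$ be real or complex Banach spaces, let $\Omega\subset B_1$ be open and convex, and let $F:\Omega\to B_2$ be continuously Fréchet differentiable. Fix a scalar $\theta\ne0$ and an integer $m\ge2$. Ahmad, Tohidi and Carrasco [2] proposed the following method for $F(x)=0$. Given $x=x_n$, put $A=F'(x)$, $s=-A^{-1}F(x)$ and $\Gamma(y)=y-A^{-1}F(y)$, and compute

$$
\begin{aligned}
y_2&=x+(1+\theta-\theta^2)s-\theta^2A^{-1}F(x+s/\theta),\\
y_{k+1}&=\Gamma(y_k)\quad(2\le k<m),\qquad x_{n+1}=y_m .
\end{aligned}\tag{1}
$$

We call the passage from $x_n$ to $x_{n+1}$ a *cycle*. The method is *well defined* if all evaluation points lie in $\Omega$ and every $F'(x_n)$ is invertible.

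For $\theta=1$, (1) is the classical frozen-derivative method [3]. It converges under Kantorovich's condition $L\eta\le1/2$ [4], and it has been studied under more general continuity conditions in [5]. For $m=2$, the values $\theta\ge1$ give the Chebyshev-type family of Ezquerro and Hernández [6], and $\theta=-1$ gives the method of Kou, Li and Wang [7].

For general $\theta$ and $m$, the closest work is that of Amat, Argyros, Busquier, Hernández-Verón and Yañez [1]. Their local theorem assumes

$$
|1-\theta|\mu(0)<|\theta|,\qquad (1+\mu(0))^{m-1}\mu(0)|\theta(1-\theta)|<1,\tag{2}
$$

where necessarily $\mu(0)\ge1$. These conditions force $|\theta-1|<2^{2-m}$. In particular they exclude $\theta=2$, the value used in the experiment reported there. In the Lipschitz case, the contraction factor in their proof is at least $2^{m-3}L\|x_0-p\|$, where $p$ is the solution, so it yields a radius of at most $2^{3-m}/L$. Their semilocal theorem rests on several inequalities that involve $\theta$ and change when $F$ is rescaled.

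Our contributions are as follows. Each convergence result assumes that $\Omega$ contains a ball specified in its statement.

1. Local and semilocal convergence hold for all $\theta\ne0$ and $m\ge2$ under moduli of continuity for $F'$, without (2) or the function $\mu$ (Theorems 1 and 3).
2. For Lipschitz $F'$, we determine the best local radius common to all $\theta$ and $m$ (Theorem 2).
3. For Lipschitz $F'$, we give explicit Kantorovich conditions independent of $\theta$, such as $L\eta\le0.449$ for $m=3$ and $L\eta\le0.496$ for $m=10$ (Corollary 1).
4. Our main result is that, for $m\ge3$, the best Kantorovich constant valid for all $\theta$ is
$$\tfrac12-m^{-2\ln^*m+O(1)} .$$
The same formula holds for each individual real $\theta<0$ (Theorem 4).

We use scalar majorants in the manner of Kantorovich [10]. The only outside result on iterative methods needed in the proofs is the Banach lemma on invertible operators.

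## 2. Local convergence analysis

Write $R_x(w)=F(x+w)-F(x)-F'(x)w$. Since $F(x+s/\theta)=(1/\theta-1)As+R_x(s/\theta)$, the first line of (1) is

$$
y_2=x+s-\theta^2A^{-1}R_x(s/\theta).\tag{3}
$$

This cancellation underlies the construction of the methods in [2,6]. Conditions (2) arise when the terms of (1) are estimated separately.

By a *modulus* we mean a continuous nondecreasing function on $[0,\infty)$ vanishing at $0$. Closed balls are denoted by $\bar B$.

**Lemma 1.** *Let $P$ be invertible, and let $\|P^{-1}(F'(a)-F'(b))\|\le\omega(\|a-b\|)$ on $\Omega$ for a modulus $\omega$. Put $W(t)=\int_0^t\omega$. Let $x,x+w,y,z\in\Omega$, with $A=F'(x)$ invertible, $\|z-x\|\le t$ and $\|y-z\|\le d$. Then*

$$
\|P^{-1}R_x(w)\|\le W(\|w\|),\qquad \|P^{-1}A(\Gamma(y)-\Gamma(z))\|\le W(t+d)-W(t).
$$

**Proof.** Apply the hypothesis to

$$
R_x(w)=\int_0^1\big(F'(x+\tau w)-A\big)w\,d\tau,\qquad
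A(\Gamma(y)-\Gamma(z))=\int_0^1\big(A-F'(z+\tau(y-z))\big)(y-z)\,d\tau .\qquad\square
$$

Let $\lambda_0,\lambda$ be moduli, with $\Lambda_0(t)=\int_0^t\lambda_0$ and $\Lambda(t)=\int_0^t\lambda$. For $\lambda_0(t)<1$ define

$$
g_1(t)=\frac{\Lambda(t)}{1-\lambda_0(t)},\qquad
g_2(t)=g_1(t)+\frac{|\theta|^2\Lambda\big((t+g_1(t))/|\theta|\big)}{1-\lambda_0(t)},
$$

$$
g_{k+1}(t)=\frac{\lambda_0(t)g_k(t)+\Lambda_0(g_k(t))}{1-\lambda_0(t)}\qquad(k\ge2).
$$

The quotients $\Lambda(t)/t$ and $\Lambda_0(t)/t$ are nondecreasing and tend to $0$ as $t\to0$. By induction, the same is true of every $g_k(t)/t$. Consider the following conditions.

- $(a_1)$ $p\in\Omega$, $F(p)=0$, and $P=F'(p)$ is invertible.
- $(a_2)$ For all $x,y\in\Omega$, $\|P^{-1}(F'(x)-P)\|\le\lambda_0(\|x-p\|)$ and $\|P^{-1}(F'(x)-F'(y))\|\le\lambda(\|x-y\|)$.
- $(a_3)$ The number $r>0$ satisfies $\lambda_0(r)<1$ and $g_m(r)<r$, and $\Omega$ contains the closed ball about $p$ of radius
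$$\max\{r,\ |1-1/\theta|\,r+g_1(r)/|\theta|,\ g_2(r),\dots,g_m(r)\}.$$

For any $\theta\ne0$ and $m\ge2$, condition $(a_3)$ holds for all sufficiently small $r$.

**Theorem 1.** *Assume $(a_1)$–$(a_3)$. For every $x_0\in\bar B(p,r)$, method (1) is well defined and converges Q-superlinearly to $p$, with $\|x_{n+1}-p\|\le g_m(\|x_n-p\|)$.*

**Proof.** Let $t=\|x-p\|\le r$. The Banach lemma gives $\|A^{-1}P\|\le1/(1-\lambda_0(t))$. Since $x+s-p=A^{-1}R_x(p-x)$, Lemma 1 gives $\|x+s-p\|\le g_1(t)$, and hence $\|s\|\le t+g_1(t)$. The identity

$$
x+s/\theta-p=(1-1/\theta)(x-p)+(x+s-p)/\theta
$$

shows that $x+s/\theta\in\Omega$. Now (3) gives $\|y_2-p\|\le g_2(t)$.

For $k\ge2$ we have

$$
y_{k+1}-p=A^{-1}\int_0^1\big[(A-P)+(P-F'(p+\tau(y_k-p)))\big](y_k-p)\,d\tau .
$$

By induction, $\|y_k-p\|\le g_k(t)$ and $y_k\in\Omega$ for $2\le k\le m$. Finally, $g_m(t)\le(g_m(r)/r)\,t$ and $g_m(t)=o(t)$, which proves the theorem. $\square$

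In the Lipschitz case, $\theta$ disappears from the functions $g_k$. Let $\rho_*=0.4042\ldots$ be the root in $(0,1/2)$ of

$$
27t^4-100t^3+136t^2-80t+16=0.\tag{4}
$$

**Theorem 2.**

(i) *Assume $(a_1)$ and $(a_2)$ with $\lambda_0(t)=\lambda(t)=Lt$, $L>0$. Suppose that $\Omega\supset\bar B\big(p,\frac{1+|\theta-1|}{|\theta|}\frac{\rho_*}{L}\big)$. Then, for any $\theta\neq0$ and $m\ge2$, method (1) is well defined and converges to $p$ whenever $L\|x_0-p\|\le\rho_*$.*

(ii) *For every $\rho>\rho_*$ there are an integer $m$, a real $\theta$, an operator on $\Omega=\mathbb R^2$ (with the $\ell^1$ norm) satisfying the hypotheses of (i), and a point $x_0$ with $L\|x_0-p\|<\rho$, such that $F'(x_1)$ is singular.*

**Proof.** (i) Rescale so that $L=1$. Then

$$
g_1=\frac{t^2}{2(1-t)},\qquad g_2=\frac{t^2+(t+g_1)^2}{2(1-t)},\qquad g_{k+1}=\frac{t+g_k/2}{1-t}\,g_k\quad(k\ge2).\tag{5}
$$

Thus $g_{k+1}\le g_k$ exactly when $g_k\le2-4t$. The equation $g_2(t)=2-4t$ has exactly one root in $(0,1/2)$, and clearing denominators turns it into (4). Since $\rho_*>2/5$, we obtain $g_k(\rho_*)\le2-4\rho_*<\rho_*$ for all $k\ge1$. Theorem 1 therefore applies with $r=\rho_*$.

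(ii) Fix $r$ with $\rho_*<r<\min\{\rho,1/2\}$, and write $g_k=g_k(r)$. Now $g_2>2-4r$, so by (5) both $g_k$ and $g_{k+1}/g_k$ increase to infinity for $k\geq2$. Choose $m\ge3$ with $g_m\ge2g_{m-1}+1$, and put $b=g_{m-1}$.

Let $\chi$ be the odd function with $\chi'(v)=\max\{-1,\min\{|v|,2b-|v|\}\}$, and define

$$
F(u,v)=\big(u,\ v-uv+u^2/2+\chi(v)\big),\qquad p=0,\qquad x_0=(r,0).
$$

Then $F'(0)=I$, and $F'$ is $1$-Lipschitz for the $\ell^1$ norm. At $x_0$ we have $s=(-r,g_1)$ and $A(0,v)=(0,(1-r)v)$.

We modify $F$ near $x_0$ by a logarithmic cutoff. Let $Q(w)=(0,-(w_1-w_2)^2/2)$, so that $\|Q''\|=1$. Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\gamma<1$ put $\zeta(w)=\zeta_0(\gamma\ln(2\|w\|_2/r))$, with $\zeta(0)=1$, and set

$$
\hat F(x_0+w)=F(x_0+w)+\zeta(w)D(w),\qquad D=Q-R_{x_0}.
$$

We have $\|D(w)\|\le\|w\|^2$ and $\|D'(w)\|\le2\|w\|$, while $\zeta'=O(\gamma/\|w\|)$ and $\zeta''=O(\gamma/\|w\|^2)$. Hence $\hat F'$ is locally Lipschitz, and almost everywhere

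$$
\hat F''=(1-\zeta)F''+\zeta Q''+O(\gamma).
$$

So $\hat F'$ is $L$-Lipschitz with $L=1+O(\gamma)$. Fix $\gamma$ so that $Lr<\rho$.

The operators $\hat F$ and $F$ agree near the axis $u=0$, and have the same value and derivative at $x_0$. For large real $\theta$ we have $\zeta(s/\theta)=1$, so (3) applied to $\hat F$ gives

$$
y_2=x_0+s-A^{-1}Q(s)=(0,g_2).
$$

For $|v|\le b$,

$$
\Gamma(0,v)=\Big(0,\ -\frac{r+|v|/2}{1-r}\,v\Big).
$$

Hence $y_k=(0,(-1)^kg_k)$ for $2\le k\le m$. Since $\chi'(\pm g_m)=-1$, the second column of $\hat F'(x_1)$ vanishes. $\square$

## 3. Semilocal convergence analysis

By (3), $y_2$ is a perturbation of the Newton point $x+s$. We shall compare $y_{k+1}$ with $\Gamma^k(x)$, which lags one step behind, and use the residual of that comparison point.

Let $\Psi_0,\Psi$ be moduli, and put $W(t)=\int_0^t\Psi$ and $c_\theta=\max\{1,1/|\theta|\}$. Start from $r_0=0$ and $\eta_0=\eta>0$. As long as $\Psi_0(r_n)<1$, put $\beta_n=1/(1-\Psi_0(r_n))$. At stage $n$ define

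$$
\begin{aligned}
&\tau_0=0, &&\tau_{k+1}=\eta_n+\beta_nW(\tau_k),\\
&T_1=\eta_n+\beta_n|\theta|^2W(\eta_n/|\theta|), &&T_{k+1}=\eta_n+\beta_nW(T_k).
\end{aligned}
$$

With $\Delta=T_{m-1}-\tau_{m-1}\ge0$, let

$$
r_{n+1}=r_n+\max_{1\le k<m}T_k,\qquad
\eta_{n+1}=\Delta+\beta_{n+1}\big(W(\tau_{m-1})-W(\tau_{m-2})+W(\Delta)\big).\tag{6}
$$

The conditions are the following.

- $(h_1)$ $x_0\in\Omega$, $P=F'(x_0)$ is invertible, and $\|P^{-1}F(x_0)\|\le\eta$.
- $(h_2)$ For all $x,y\in\Omega$, $\|P^{-1}(F'(x)-P)\|\le\Psi_0(\|x-x_0\|)$ and $\|P^{-1}(F'(x)-F'(y))\|\le\Psi(\|x-y\|)$.
- $(h_3)$ $\Psi_0(r_n)<1$ for all $n$, and $r^*=\lim r_n<\infty$.
- $(h_4)$ $\bar B(x_0,c_\theta r^*)\subset\Omega$.

For any $\theta\neq0$ and $m\ge2$, condition $(h_3)$ holds with $r^*\le4\eta$ once $\eta$ is small. Indeed, while $\beta_n,\beta_{n+1}\le2$, we have $T_k=\eta_n+o(\eta_n)$ and $\tau_k=\eta_n+o(\eta_n)$ for $1\le k<m$. This gives $r_{n+1}-r_n\le2\eta_n$ and $\eta_{n+1}\le\eta_n/2$ for small $\eta_n$, and induction applies if also $\Psi_0(4\eta)\le1/2$.

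**Theorem 3.** *Assume $(h_1)$–$(h_4)$. Then method (1) is well defined and converges to a zero $p$ of $F$, with $\|x_n-p\|\le r^*-r_n$. Any zero $q\in\Omega$ with $\int_0^1\Psi_0((1-\tau)\|q-x_0\|+\tau r^*)\,d\tau<1$ equals $p$.*

**Proof.** We prove by induction that $\|x_n-x_0\|\le r_n$ and $\|F'(x_n)^{-1}F(x_n)\|\le\eta_n$. Assume this for $x=x_n$. Then $\|A^{-1}P\|\le\beta_n$, and $x+s/\theta\in\bar B(x_0,c_\theta r_{n+1})$.

Let $z_0=x$ and $z_{k+1}=\Gamma(z_k)$. We have $\|z_1-z_0\|\le\tau_1$, and (3) gives $\|y_2-z_1\|\le T_1-\tau_1$. By Lemma 1 and induction on $k$,

$$
\|z_k-z_{k-1}\|\le\tau_k-\tau_{k-1},\qquad\|z_k-x\|\le\tau_k,\qquad\|y_{k+1}-z_k\|\le T_k-\tau_k
$$

for $1\le k<m$. All these points lie in $\bar B(x_0,r_{n+1})$, and $\|x_{n+1}-x_n\|\le r_{n+1}-r_n$.

Put $x'=x_{n+1}$ and $z=z_{m-1}$, so that $\|x'-z\|\le\Delta$. Since $F(z)=A(\Gamma(z_{m-2})-\Gamma(z))$, Lemma 1 gives $\|P^{-1}F(z)\|\le W(\tau_{m-1})-W(\tau_{m-2})$. The identity

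$$
F'(x')^{-1}F(x')=(x'-z)+F'(x')^{-1}\big(F(z)-R_{x'}(z-x')\big)
$$

now bounds the next Newton correction by $\eta_{n+1}$. This completes the induction.

Consequently $x_n$ converges to some $p$, with the stated error bound. Moreover $\|P^{-1}F(x_n)\|\le2\eta_n\le2(r_{n+1}-r_n)\to0$, so $F(p)=0$. For $q$ as in the statement, the operator $\int_0^1F'(q+\tau(p-q))\,d\tau$ is invertible by the Banach lemma and annihilates $p-q$. Hence $q=p$. $\square$

From now on we work under the Kantorovich hypotheses:

- $(K)$ Conditions $(h_1)$ and $(h_2)$ hold with $\Psi_0(t)=\Psi(t)=Lt$, $L>0$, and $\bar B(x_0,c_\theta/L)\subset\Omega$.

For $0\le\sigma<1$ and $h=(1-\sigma^2)/2$, define

$$
t_0=0,\qquad t_{k+1}=h+t_k^2/2,\qquad\xi_k=1-t_k,\qquad d_k=t_{k+1}-t_k .
$$

A superscript $0$ indicates the case $\sigma=0$. Direct computation gives

$$
d_k=\tfrac12(\xi_k^2-\sigma^2),\qquad d_{k+1}=(t_k+d_k/2)\,d_k .\tag{7}
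$$

In particular, $t_k$ and $d_k/h^{k+1}$ are polynomials in $h$ with nonnegative coefficients. We shall also use

$$
\frac1{k+1}\le\xi_k^0\le\frac2{k+2},\qquad \xi_k^0\le\xi_k\le\xi_k^0+\sigma,\qquad d_k\le\frac2{(k+2)^2},\qquad\frac{d_k}{\xi_k}\le\frac1{k+2}.\tag{8}
$$

The first estimate follows from $1/\xi^0_{k+1}-1/\xi_k^0=1/(2-\xi_k^0)\in[\frac12,1]$. Next, $v_k=\xi_k-\sigma$ satisfies $v_{k+1}=v_k(1-\sigma-v_k/2)$, so $0<v_k\le\xi_k^0$ by induction. The remaining estimates follow from monotonicity in $h$ and $d_k^0=(\xi_k^0)^2/2$.

**Corollary 1.** *For each $m\ge2$, the values $h\in(0,1/2]$ satisfying*

$$
2(\xi_{m-1}^2-\xi_m^2)\le(1-2h)(1-\xi_m^2)\tag{9}
$$

*form an interval $(0,\kappa_m]$, and $\kappa_m\to1/2$. If $(K)$ holds and $L\eta\le\kappa_m$, then for any $\theta\ne0$ method (1) is well defined and converges to a zero in $\bar B(x_0,1/L)$.*

**Proof.** Put

$$
\varphi(h)=\frac{d_{m-1}}{\xi_m}+\frac{d_{m-1}+d_{m-1}^2/2}{\xi_m^2}=\frac{2\xi_{m-1}^2-\xi_m^2-\sigma^2}{2\xi_m^2}.
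$$

The first expression shows that $\varphi(h)/h$ increases from $0$. The second shows that $\varphi(h)\le h$ is equivalent to (9). For fixed $h<1/2$ we have $\xi_m\to\sigma$, so (9) holds for large $m$. This proves the assertions about $\kappa_m$.

Rescale so that $L=1$. At stage $n$ we have $T_k=\tau_{k+1}$ and $\beta_n\tau_k=t_k$, where $t_k$ is computed with $h=\beta_n\eta_n$. Thus (6) becomes

$$
1-r_{n+1}=(1-r_n)\xi_m,\qquad\beta_{n+1}\eta_{n+1}=\varphi(\beta_n\eta_n).
$$

By induction, $\beta_n\eta_n\le\kappa_m$ and $r_n<1$ for all $n$. Theorem 3 applies. $\square$

**Table 1.** Values of $\kappa_m$, rounded down.

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa_m$ | 0.379 | 0.449 | 0.472 | 0.483 | 0.496 |

## 4. Optimal Kantorovich constant

Let $H(m,\theta)$ be the supremum of the numbers $H$ with the following property: in all Banach spaces, $(K)$ and $L\eta\le H$ imply that (1) is well defined and converges to a zero in $\bar B(x_0,1/L)$. The example $F(x)=x-h-x^2/2$, $x_0=0$, shows that $H(m,\theta)\le1/2$.

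Put $E_0=1$, $E_{j+1}=e^{E_j}$ and $\ln^*m=\min\{j:E_j\ge m\}$.

**Theorem 4.** *There is an absolute constant $C$ such that:*

(i) *$\frac12-H(m,\theta)\le m^{-2\ln^*m+C}$ for all $m\ge2$ and all $\theta\ne0$;*

(ii) *$\frac12-H(m,\theta)\ge m^{-2\ln^*m-C}$ for all $m\ge3$ and all real $\theta<0$.*

The proof follows two quantities. One is the margin $\sigma=\sqrt{1-2h}$ at a comparison point, which each cycle multiplies by a factor of order $m$ while it is small. The other is the scaled distance $\delta$ from the iterate to that point. Each cycle can exponentiate $m\delta$, so about $\ln^*m$ cycles are available for the margin to become large. For a related use of the Kantorovich margin to absorb perturbations, see [8].

### 4.1. Convergence

A pair $(x,z)$ is of *type $(\sigma,\delta)$ with scale $\ell>0$* if $\bar B(z,c_\theta/\ell)\subset\Omega$, the operator $F'(z)$ is invertible, $F'(z)^{-1}F'$ is $\ell$-Lipschitz on $\Omega$, and

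$$
\ell\,\|F'(z)^{-1}F(z)\|\le(1-\sigma^2)/2,\qquad \ell\,\|x-z\|\le\delta .
$$

**Lemma 2.** *Let $(x,z)$ be of type $(\sigma,\delta)$ with scale $\ell$, where $0<\sigma\le1/2$ and $42m\delta\le\ln m$. Then the cycle starting at $x$ is well defined. Moreover, there is a point $z'$ such that $(y_m,z')$ is of type*

$$
\big(\sigma/\xi_{m-1},\ e^{21m\delta}/m\big)
$$

*with scale $\ell'=\ell/\xi_{m-1}$, and $\bar B(z',1/\ell')\subset\bar B(z,1/\ell)$.*

**Proof.** The method is affine invariant, so we may assume $z=0$, $F'(0)=I$ and $\ell=1$. Note that $3/8\le h<1/2$ and $\delta<1/100$. Also $\|A-I\|\le\delta$ and $\|A^{-1}\|\le1/(1-\delta)$.

Let $z_0=0$ and $z_{k+1}=z_k-F(z_k)$. Lemma 1 with base point $0$ gives $\|z_k\|\le t_k$ and $\|F(z_k)\|\le d_k$. Since

$$
\Gamma(y)-z_{k+1}=\Gamma(y)-\Gamma(z_k)+A^{-1}(A-I)F(z_k),
$$

Lemma 1 with base point $x$ shows that, for $y\in\Omega$ with $\|y-z_k\|\le\Delta$,

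$$
\|\Gamma(y)-z_{k+1}\|\le\frac{(t_k+\delta+\Delta/2)\Delta+\delta d_k}{1-\delta}.\tag{10}
$$

Taking $k=0$, $y=x$ and $\Delta=\delta$, we obtain

$$
\|x+s-z_1\|\le0.53\,\delta,\qquad\|s\|\le h+1.53\,\delta\le h(1+4.1\,\delta).\tag{11}
$$

In particular $x+s/\theta\in\bar B(0,c_\theta)$.

Put $q_k=e^{21k\delta}$. For $1\le k<m$, concavity of the logarithm gives $q_k\le m^{k/(2m)}\le\sqrt{k+1}$. We claim that

$$
\|y_{k+1}-z_k\|\le q_kd_k\qquad(1\le k<m).\tag{12}
$$

By (8) we have $q_kd_k\le\xi_k$, so (12) also places $y_{k+1}$ in $\bar B(0,1)\subset\Omega$.

For $k=1$, use (3), (11) and $d_1=h^2/2\ge9/128$:

$$
\|y_2-z_1\|\le0.53\,\delta+\frac{d_1(1+4.1\,\delta)^2}{1-\delta}\le d_1(8\delta+e^{10\delta})\le q_1d_1 .
$$

Assume (12) for some $k<m-1$. By (7), (10) and $t_k\ge3/8$,

$$
\frac{\|y_{k+2}-z_{k+1}\|}{q_kd_{k+1}}
\le\frac1{1-\delta}\Big(1+\frac{2\delta+(q_k-1)d_k/2}{t_k+d_k/2}\Big)
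\le\exp\Big(7\delta+\tfrac43(q_k-1)d_k\Big).
$$

Now $q_k-1\le q_k\ln q_k\le21\delta k\sqrt{k+1}$, while $(k+2)^2=k^2+4(k+1)\ge4k\sqrt{k+1}$. Hence (8) gives $(q_k-1)d_k\le21\delta/2$. The last exponential is therefore at most $e^{21\delta}$, which proves (12).

Take $z'=z_{m-1}$. Then $\|F'(z')^{-1}\|\le1/\xi_{m-1}=\ell'$, and

$$
\ell'\|F'(z')^{-1}F(z')\|\le\frac{d_{m-1}}{\xi_{m-1}^2}=\frac12\Big(1-\frac{\sigma^2}{\xi_{m-1}^2}\Big),\qquad
\ell'\|y_m-z'\|\le\frac{q_{m-1}}{m+1}.
$$

The required inclusions of balls follow from $\|z'\|\le1-\xi_{m-1}$ and $c_\theta\ge1$. $\square$

**Proof of Theorem 4(i).** By enlarging $C$, we may assume that $m$ exceeds an absolute constant. In particular $m>6$, $\kappa_m\ge0.4$, and $N=\ln^*m-4\ge1$.

Let $b_0=0$ and $b_{n+1}=42e^{b_n/2}$. Then $b_1<E_3$, and $b_{n+1}\le e^{b_n}$ for $n\ge1$. Hence

$$
b_n\le E_{n+2}<\ln m\qquad(n\le N).
$$

Put $\delta_n=b_n/(42m)$ and $\sigma_0=2(2/m)^N$.

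Assume $(K)$ with $L\eta\le(1-\sigma_0^2)/2$. Then $(x_0,x_0)$ is of type $(\sigma_0,\delta_0)$ with scale $L$. As long as $n<N$ and $\sigma_n\le1/2$, Lemma 2 produces a pair of type $(\sigma_{n+1},\delta_{n+1})$ whose first entry is $x_{n+1}$. By (8),

$$
\frac1{\sigma_{n+1}}\le1+\frac2m\cdot\frac1{\sigma_n}.
$$

If this continues up to index $N$, then

$$
\frac1{\sigma_N}\le\frac1{1-2/m}+\frac{(2/m)^N}{\sigma_0}<2 .
$$

So $\sigma_n>1/2$ for some $n\le N$.

The corresponding pair is also of type $(1/2,\delta_n)$, with $\delta_n<1/100$. Normalize it as in Lemma 2. By (11), hypothesis $(K)$ holds at $x_n$ with constants $1/(1-\delta_n)$ and $3/8+1.53\,\delta_n$, whose product is less than $0.4$. Corollary 1 gives convergence to a zero. This zero lies in $\bar B(x_0,1/L)$ because the balls are nested.

Thus, for large $m$,

$$
\tfrac12-H(m,\theta)\le\sigma_0^2/2=2\cdot4^N m^{-2N}\le m^{-2\ln^*m+9}.\qquad\square
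$$

### 4.2. Sharpness

We construct an operator whose iterates fill one new coordinate at each step. This part is modeled on the description of Newton iterates for positive polynomial equations by classes of trees [9]. Additional coordinates $w_n$ then pass an amplified perturbation from each cycle to the next.

**Proof of Theorem 4(ii).** Fix $m\ge3$ and $\theta<0$. An integer $N$, a number $\sigma\in(0,1)$ and numbers $\alpha_n\in[0,1]$ will be chosen in Step 3. Put $M=m-1$ and $h=(1-\sigma^2)/2$.

*Step 1: the operator.* Consider the real space with coordinates $u_1,\dots,u_{NM+1},w_0,\dots,w_{N-1}$, corresponding unit vectors $e_j,f_n$, and the $\ell^1$ norm. For $0\le n<N$ let

$$
I_n=\{nM+1,\dots,nM+M\},\qquad S_n=\sum_{j\le nM}u_j,\qquad U_n=\sum_{j\in I_n}u_j .
$$

For $j\in I_n$ let $V_j=\frac12u_j^2+u_j\sum_{i\in I_n,\,i<j}u_i$. Write $u_-=\min\{u,0\}$ and $w_{-1}=0$. Define $F(x)=x-he_1-\sum_{n<N}G_n(x)$, where

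$$
G_n=\sum_{j\in I_n}\big(S_nu_je_j+V_je_{j+1}\big)
+\tfrac12(u_{nM+1})_-^2\big((-1)^m\alpha_nf_n-e_{nM+2}\big)
+(S_n-U_n+w_{n-1})w_nf_n .
$$

The operator $F$ is $C^1$ and piecewise quadratic. The nonzero second partial derivatives of $\sum G_n$ are as follows.

- In $(u_i,u_j)$ with $i\le j$, the derivative is $e_j$ if $i,j$ lie in different blocks, and $e_{j+1}$ if they lie in the same block. The one exception is $i=j=nM+1$ with $u_j<0$, where it is $(-1)^m\alpha_nf_n$.
- In $(u_j,w_n)$ with $j\le(n+1)M$, it is $\pm f_n$.
- In $(w_{n-1},w_n)$, it is $f_n$.

Each of these vectors has norm at most $1$, so $F'$ is $1$-Lipschitz for the $\ell^1$ norm. Since $F'(0)=I$, hypothesis $(K)$ holds at $x_0=0$ with $L=1$ and $\eta=h$.

*Step 2: the iterates.* We show that, until the method breaks down, $x_n$ has the following form, starting from $\varepsilon_0=1$ and $\delta_0=0$.

- All $u_j\ge0$, $u_j=0$ for $j>nM$, and $S_n=1-\varepsilon_n$ with $\varepsilon_n>\sigma$.
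- $w_{n-1}=\delta_n\varepsilon_n$, and all other $w_l$ vanish.
- The $u$-part of $F(x_n)$ is $-\frac12(\varepsilon_n^2-\sigma^2)e_{nM+1}$.

Assume this for some $n<N$, and abbreviate $\varepsilon=\varepsilon_n$, $\delta=\delta_n$, $J=nM$. The matrix $A=F'(x_n)$ is triangular in the listed order of coordinates. Its diagonal entry at $w_n$ is $\varepsilon(1-\delta)$, and all other diagonal entries are at least $\varepsilon$. Thus

$$
F'(x_n)\text{ is singular if and only if }\delta_n=1.\tag{13}
$$

Suppose $0\le\delta<1$. In the rest of this step, $t_k,\xi_k,d_k$ are computed with $\sigma_n=\sigma/\varepsilon_n$. On the affine subspace through $x_n$ where only $u_j$ ($j\in I_n$), $w_{n-1}$ and $w_n$ vary, we have

$$
\begin{aligned}
F={}&-\varepsilon^2t_1e_{J+1}+\sum_{j\in I_n}(\varepsilon u_je_j-V_je_{j+1})
-\tfrac12(u_{J+1})_-^2\big((-1)^m\alpha_nf_n-e_{J+2}\big)\\
&+c\,w_{n-1}f_{n-1}+(\varepsilon+U_n-w_{n-1})w_nf_n .
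\end{aligned}\tag{14}
$$

Here $c>0$ is a constant, and terms with $f_{-1}$ are omitted. In particular,

$$
Ae_j=\varepsilon e_j\quad(j\in I_n),\qquad Af_{n-1}=cf_{n-1},\qquad Af_n=\varepsilon(1-\delta)f_n .
$$

It follows that $s=\varepsilon t_1e_{J+1}-\varepsilon\delta f_{n-1}$. Because $\theta<0$, the coordinate $u_{J+1}$ of $x_n+s/\theta$ is negative. Hence (14) gives $\theta^2R_{x_n}(s/\theta)=-\frac12(-1)^m\alpha_n\varepsilon^2t_1^2f_n$. By (3),

$$
y_2=x_n+s+\frac{(-1)^m\alpha_n\varepsilon t_1^2}{2(1-\delta)}f_n .
$$

We claim that, for $1\le k\le M$, the point $y_{k+1}$ has $w_{n-1}=0$, $u_{J+i}=\varepsilon d_{i-1}$ for $1\le i\le k$, and $u_{J+i}=0$ for $i>k$. This holds for $k=1$. At such a point $U_n=\varepsilon t_k$, and $V_{J+i}=\varepsilon^2(t_i^2-t_{i-1}^2)/2=\varepsilon^2d_i$ for $i\le k$. So (14) reduces to

$$
F(y_{k+1})=-\varepsilon^2d_ke_{J+k+1}+\varepsilon(1+t_k)w_nf_n .
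$$

If $k<M$, the next step therefore sets $u_{J+k+1}=\varepsilon d_k$ and multiplies $w_n$ by $-(t_k+\delta)/(1-\delta)$. This proves the claim.

Taking $k=M$ and using (7), we see that $x_{n+1}$ has the required form, with

$$
\varepsilon_{n+1}=\varepsilon_n\xi_{m-1},\qquad
\delta_{n+1}=\frac{\alpha_nt_1^2}{2\xi_{m-1}(1-\delta_n)}\prod_{k=1}^{m-2}\frac{t_k+\delta_n}{1-\delta_n}.\tag{15}
$$

*Step 3: growth of $\delta_n$.* Put $\gamma_m(\sigma)=\frac{t_1^2}{2\xi_{m-1}}\prod_{k=1}^{m-2}t_k$. Then $\gamma_3(0)=1/6$, and (8) gives

$$
\frac{\gamma_{m+1}(0)}{\gamma_m(0)}=\frac{1-\xi^0_{m-1}}{1-\xi^0_{m-1}/2}\ge\frac{m-1}m .
$$

Hence $\gamma_m(0)\ge1/(3(m-1))$. By (8) again, $t_k\ge(1-2\sigma)t_k^0$ for $k\ge1$, and $\xi_{m-1}\le(1+m\sigma)\xi_{m-1}^0$. Thus, for $\sigma\le1/(20m)$,

$$
(2m-3)\gamma_m(\sigma)\ge(1-3m\sigma)\frac{2m-3}{3(m-1)}\ge0.4 .
$$

Moreover $(t_k+\delta)/(1-\delta)\ge t_ke^{2\delta}$ and $1/(1-\delta)\ge e^\delta$. If $\alpha_n=1$, $\delta_n<1$ and $\sigma_n\le1/(20m)$, then (15) yields

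$$
(2m-3)\delta_{n+1}\ge0.4\,e^{(2m-3)\delta_n}.\tag{16}
$$

Let $D_0=0$ and $D_{n+1}=0.4e^{D_n}$. Since $0.4>1/e$, this sequence tends to infinity. Fix an absolute constant $n_1$ with $D_{n_1}\ge4$. For $D\ge4$ we have $0.4e^D-1\ge e^{D-1}$, so $D_{n_1+j}-1\ge E_j$ for all $j\ge0$. Choose

$$
N=n_1+\ln^*m+2,\qquad\sigma=m^{-N}/20 .
$$

Then $D_{N-1}\ge e^m>2m-3$. Also $\varepsilon_n\ge m^{-n}$ by (8), so $\sigma_n\le1/(20m)$ for $n<N$.

First take all $\alpha_n=1$. By (16), there is a first index $n\le N-1$ for which (15) gives $\delta_n\ge1$. Decrease $\alpha_{n-1}$, if necessary, so that $\delta_n=1$. This does not change the earlier iterates, and $F'(x_n)$ is singular by (13). Therefore

$$
\tfrac12-H(m,\theta)\ge\sigma^2/2=m^{-2N}/800\ge m^{-2\ln^*m-C}
$$

for an absolute constant $C$. $\square$

**Remark 1.** The radius in Theorem 2 is optimal for the family as a whole, and an individual pair $(m,\theta)$ may admit a larger one. Theorem 4 is asymptotic in $m$; for small $m$, Corollary 1 supplies explicit numbers. For $\theta=1$, the classical constant $1/2$ is better than these parameter-uniform bounds. We have not determined the exact order of $\frac12-H(m,\theta)$ for a fixed positive $\theta\ne1$ or a nonreal $\theta$.
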